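# On Spurious Local Minima in Wasserstein Distance Minimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wasserstein GANs are often credited with a loss that has no mode-dropping local minima when the modes of the data are well separated. We show that this fails for equal-weight mixtures of spherical Gaussians, even with infinite data and an optimal discriminator. We construct a mixture of $n$ unit-variance Gaussians with separation at least $n^{3/10}$ for which the $q$-Wasserstein loss, for any fixed $q\ge1$, has a local minimum that misses every mode. Gradient descent never leaves a neighborhood of this minimum. Such minima persist for components with bounded and disjoint supports, and for generators with up to $n^{16/15}$ components. We also determine how wide these traps can be. Ours withstand all moves of size $c\sqrt{\log n}$, whereas moves of size $9\sqrt{\log n}$ escape every suboptimal point of the exactly parameterized 1-Wasserstein loss once the separation exceeds $18\sqrt{\log n}$. Mode-seeking $f$-divergences and their Wasserstein hybrids have traps whose width is proportional to the separation.

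## 1 INTRODUCTION

A generative adversarial network (GAN) trains a generator against a discriminator (Goodfellow et al., 2014). When the discriminator is optimal, the generator minimizes a divergence from the data distribution. The Wasserstein GAN (Arjovsky et al., 2017) uses a transport distance for this purpose. A missing mode then attracts the generator from any distance, which suggests that training cannot stop before every mode has been found.

Li, Zhang and Farnia (2024) examined this idea in a model where the data is a uniform mixture of $n$ translates of one density and the generator learns the $n$ centers. They proved that mode-seeking $f$-divergences, including the Jensen–Shannon (JS) divergence, can trap local search. They also proved that randomly initialized gradient descent on the 1-Wasserstein distance finds all centers with high probability. They interpret this as evidence that the Wasserstein landscape of a well-separated mixture has no poor local minima.

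Their guarantee concerns components of radius $r$ in $\mathbb R^m$ with separation $\delta_{\min}$. It is informative when $\delta_{\min}/r$ exceeds a quantity of order $4^m\sqrt m\,(n!)^2$, and it describes only the region visited from a typical starting point. The landscape question itself is left open:

> Can the exact Wasserstein distance have a mode-dropping local minimum when the data is a well-separated mixture that the generator can represent?

Srebro (2007) asked the corresponding question for the likelihood, and Jin et al. (2016) found bad local optima with three Gaussians. Their example places too much mass near one mode, which a transport cost penalizes. Point masses cannot give an example either. For $n$ equal atoms, the Wasserstein loss is a minimum over matchings of convex functions that all attain zero, so every local minimum is global.

We show that the answer is nevertheless yes. In high dimension, the noise within a generator component can divide that component among many modes whose attractions almost cancel. We arrange this for all components at once, using a Reed–Solomon code, and prove that the arrangement is stable. Our contributions are:

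- A polynomially separated Gaussian mixture on which every Wasserstein distance of fixed order has a local minimum missing all modes, inside a region that gradient descent cannot leave.
- Persistence of such minima under truncation of the components, perturbation of the means, and polynomial over-parameterization.
- A converse showing that the worst-case width of a 1-Wasserstein trap has order exactly $\sqrt{\log n}$.
- A comparison with hybrid divergences, whose traps grow linearly with the separation.

## 2 RELATED WORK

**Local Optima in Mixture Models.** Chen et al. (2024) describe the structure of the bad likelihood optima discovered by Jin et al. (2016). Enlarging the model can help. Balanov and Bendory (2026) show that learning the weights removes these optima on the line, and Zhou et al. (2025) prove global convergence of over-parameterized gradient EM for separated mixtures.

**Landscapes of Transport Losses.** The closest work is Li, Zhang and Farnia (2024), whose model and assignment matrices we use. Kolouri et al. (2018) report favorable landscapes for sliced Wasserstein fitting of mixtures. For an entropic transport loss, Mena (2026) excludes stationary points at which a separated group of modes receives too many components. Boïté et al. (2025) exhibit a strict local minimum of the 2-Wasserstein distance between weighted point masses. By the observation in Section 1, such an example cannot have fixed equal weights on both sides.

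**Other Sources of Mode Collapse.** Poor solutions can result from discriminators of limited capacity (Arora et al., 2017), from kernel discriminators (Becker et al., 2022), and from minibatch estimates of the Wasserstein distance (Stanczuk et al., 2021). Our example involves none of these approximations. To our knowledge, it is the first spurious local minimum of the exact Wasserstein distance between equal-weight spherical Gaussian mixtures in the realizable case.

## 3 PRELIMINARIES

### 3.1 Wasserstein Distance Minimization for Mixtures

Let $p$ be a density on $\mathbb R^m$, and let $N=Kn$ for a positive integer $K$. The data and generator distributions are

$$P(x)=\frac1n\sum_{i=1}^n p(x-\mu_i),\qquad Q_\nu(x)=\frac1N\sum_{j=1}^N p(x-\nu_j).$$

The case $K=1$ is the model of Li, Zhang and Farnia (2024). Write $|\cdot|$ for the Euclidean norm and $\delta_{\min}=\min_{i\ne k}|\mu_i-\mu_k|$. For $q\ge1$, the loss is

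$$\mathcal W_q(\nu)=W_q(P,Q_\nu)=\min_{X\sim P,\;Y\sim Q_\nu}\big(\mathbb E|X-Y|^q\big)^{1/q}.$$

Its global minimum is zero. Gradient descent is the iteration

$$\nu^{(t+1)}=\nu^{(t)}-\alpha^{(t)}g^{(t)},\qquad g^{(t)}\in\partial\mathcal W_q(\nu^{(t)}).\tag{1}$$

Here $\partial$ is the Clarke subdifferential of the Lipschitz function $\mathcal W_q$, that is, the convex hull of limits of nearby gradients (Clarke, 1983).

### 3.2 Width of a Local Minimum

We call $\nu$ a **$\rho$-local minimum** of a loss $D$ if $D(\nu')\ge D(\nu)$ whenever $\max_j|\nu_j'-\nu_j|\le\rho$. All centers may move simultaneously. A $\rho$-local minimum that is not global is a trap of width $\rho$.

### 3.3 Hybrid Divergences

For convex $f$ with $f(1)=0$, let $d_f(P,Q)=\int Q\,f(P/Q)$, with the usual convention where $Q$ vanishes. Restricting the discriminator of an $f$-GAN to be $\lambda$-Lipschitz leads to the hybrid divergence (Farnia and Tse, 2018)

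$$d_{f,\lambda}(P,Q)=\inf_{P'}\big\{\lambda W_1(P,P')+d_f(P',Q)\big\}.$$

We set $d_{f,\infty}=d_f$.

## 4 THEORETICAL RESULTS ON WASSERSTEIN LOCAL MINIMA

Our main result gives one Gaussian mixture on which Wasserstein distances of all orders fail.

**Theorem 1.** *Fix $q\ge1$, and let $n$ be a sufficiently large power of $64$. There are $\mu_1,\dots,\mu_n\in\mathbb R^m$ with*

$$m\le 2n^{8/15},\qquad \delta_{\min}\ge n^{3/10},$$

*such that the following holds for $p=\mathcal N(0,I_m)$. For every perfect square $K\le n^{1/15}$, including $K=1$, there is a compact convex set $\mathcal T\subset(\mathbb R^m)^N$ with nonempty interior and these properties:*

- ***(a)** Every $\nu\in\mathcal T$ misses every mode: $|\nu_j-\mu_i|\ge\frac23\delta_{\min}$ for all $i,j$, and $\mathcal W_q(\nu)\ge\frac23\delta_{\min}$.*
- ***(b)** If $\nu^{(0)}\in\mathcal T$ and $0\le\alpha^{(t)}\le Nn^{3/10}$ for all $t$, then all iterates of (1) lie in $\mathcal T$.*
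- ***(c)** The set $\mathcal T$ contains a $\rho$-local minimum of $\mathcal W_q$ with $\rho=10^{-5}\sqrt{\log n}$. The same is true of every continuous loss that differs from $\mathcal W_q$ by at most $n^{-3}$ on $\mathcal T$.*

*Neither the means nor $\mathcal T$ depend on $q$.*

*Proof.* See Appendix A.1. □

The separation is polynomially larger than $\sqrt m$, the typical radius of a component. Thresholding pairwise distances would therefore cluster this data. In the trap, however, all generator centers lie within $o(\delta_{\min})$ of one another, far from every mode.

To see the mechanism, let $\Delta=n^{3/10}$. Each generator component is transported to $s=n^{1/3}$ nearly orthogonal modes at distance about $\Delta$. If the component were a point mass, an arbitrarily small move toward one of these modes would break the tie between them. For a Gaussian component, the noise of each sample decides its destination. Even a move of size $c\sqrt{\log n}$ raises the share of the favored mode only from $1/s$ to at most $s^{-0.95}$. The resulting pull is weaker than the restoring force, of order $1/\Delta$ per unit displacement, that comes from the curvature of the cost.

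Two effects could upset this picture. The marginal constraints could force some component onto a few modes, and the noise of the data could align with a displacement and cancel the restoring force. We exclude the first by expansion of the graph joining components to modes, and the second by a reflection argument.

The stability in part (c) carries the example to bounded components.

**Corollary 2.** *Let $p$ be the standard Gaussian conditioned on the ball of radius $r=2\sqrt m$, and move each mean in Theorem 1 arbitrarily by at most $n^{-4}$. Then $r/\delta_{\min}=O(n^{-1/30})$, and $\mathcal W_q$ has a $10^{-5}\sqrt{\log n}$-local minimum satisfying (a).*

*Proof.* See Appendix A.2. □

Hence no fixed lower bound on $\delta_{\min}/r$ makes the landscape benign, even for generic means. This is consistent with the convergence theorem of Li, Zhang and Farnia (2024), which needs a much larger separation and a random starting point.

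## 5 THEORETICAL RESULTS ON THE WIDTH OF LOCAL MINIMA

Since the Wasserstein distance and the JS-divergence both have mode-dropping local minima, the existence of such minima does not distinguish them. Their width does. Recall that $\xi\sim p$ is $\sigma$-sub-Gaussian if $\mathbb E e^{\langle w,\xi\rangle}\le e^{\sigma^2|w|^2/2}$ for all $w$.

**Theorem 3.** *Let $N=n\ge2$, let $p$ be $\sigma$-sub-Gaussian, and put $\rho=9\sigma\sqrt{\log n}$. Suppose that $\delta_{\min}>2\rho$. For every $\nu$ there is a $\nu'$ with $\max_j|\nu'_j-\nu_j|\le\rho$ such that*

$$\mathcal W_1(\nu')=0\qquad\text{or}\qquad \mathcal W_1(\nu')\le\mathcal W_1(\nu)-\frac{\sigma\sqrt{\log n}}{n}.$$

*In particular, every $\rho$-local minimum of $\mathcal W_1$ is global.*

*Proof.* See Appendix A.3. □

The bound does not depend on the dimension or on the diameter of the data. Together, Theorems 1 and 3 show that the worst-case width of a 1-Wasserstein trap for separated unit Gaussians is $\Theta(\sqrt{\log n})$, along the values of $n$ in Theorem 1.

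Li, Zhang and Farnia (2024) observed hybrid divergences escaping collapsed solutions in experiments, and asked for an analysis of their local minima. An adaptation of their barrier argument shows that a fixed Lipschitz constraint does not keep traps narrow.

**Proposition 4.** *Let $f$ be strictly convex on $(0,1)$ with $\lim_{t\to\infty}f(t)/t<\infty$. Fix $m$ and $\lambda\in(0,\infty]$, and let $N=n=2$ and $p=\mathcal N(0,I_m)$. If $\delta=|\mu_1-\mu_2|$ is large enough, then $d_{f,\lambda}(P,Q_\nu)$ has a $\delta/4$-local minimum with both centers within $\delta/4$ of $\mu_1$.*

*Proof.* See Appendix A.4. □

## 6 CONCLUSION

Exact Wasserstein minimization can remain forever far from every mode of a well-separated Gaussian mixture. The advantage of the 1-Wasserstein distance is that its traps have width $O(\sqrt{\log n})$, however far apart the modes are. Our construction is asymptotic, uses growing dimension and fixed weights, and has unoptimized constants and exponents. We have not shown that a standard random initialization enters the trap with substantial probability. Whether some separated mixture has that stronger property remains open.

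## A Proofs

### A.1 Proof of Theorem 1

Write $L=\log n$, $\gamma=\mathcal N(0,I_m)$, and $\bar\Phi$ for the standard normal tail function. Implicit constants depend only on $q$, and $\tilde O$ hides a fixed power of $L$. All estimates are uniform in $K$, in the indices, and in the configurations considered. Vector errors are Euclidean unless stated otherwise.

A quantity, or the probability of an event, is *negligible* if it is $O(n^{-C})$ for every $C$. Negligible events remain so under polynomially many unions and under conditioning on events of inverse-polynomial probability. By Cauchy–Schwarz, they contribute negligibly to the expectation of any variable with polynomially bounded second moment.

We use four standard facts.

- **(F1)** A probability measure $\alpha\le B\gamma$ satisfies $W_2(\alpha,\gamma)\le\sqrt{2\log B}$ (Talagrand, 1996).
- **(F2)** For locally Lipschitz $g$ and $r\ge2$, $\|g-\int g\,d\gamma\|_{L^r(\gamma)}\le C\sqrt r\,\||\nabla g|\|_{L^r(\gamma)}$, with $C$ universal (Pisier, 1986).
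- **(F3)** If $\gamma(A)=\bar\Phi(x)$, the open $r$-neighborhood of $A$ has measure at least $\bar\Phi(x-r)$ (Borell, 1975). Also, $\gamma(A+w)\ge\bar\Phi(x+|w|)$, by the Neyman–Pearson lemma.
- **(F4)** Let $(X,Y)$ be an optimal coupling of two Gaussian mixtures for a cost $c(y-x)\propto|y-x|^q$. There is a locally Lipschitz $\psi:\mathbb R^m\to\mathbb R$ such that $X$ almost surely minimizes $x\mapsto\psi(x)+c(Y-x)$. For $c=|\cdot|$, one may take $\psi$ to be 1-Lipschitz (Gangbo and McCann, 1996; Villani, 2009, Chapter 5).

**The construction.** Let $s=n^{1/3}$, a power of $4$, and put

$$\ell=2\lfloor s^{0.6}\rfloor,\qquad \Delta=s^{0.9},\qquad a=\Delta/\sqrt\ell\asymp s^{0.6},\qquad \epsilon=10^{-4}\sqrt L .$$

Fix $E\subset\mathbb F_s$ of size $\ell$. Let $m=\ell s$, with orthonormal basis $(e_{x,y})_{x\in E,\,y\in\mathbb F_s}$. Index the modes by the $n$ polynomials $i$ over $\mathbb F_s$ of degree at most two, and set

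$$\mu_i=a\sum_{x\in E}e_{x,i(x)},\qquad \theta_i=\mu_i/\Delta .$$

Distinct polynomials agree at no more than two points. Hence the $\theta_i$ are unit vectors, and

$$0\le\langle\theta_i,\theta_k\rangle\le2/\ell\quad(i\ne k),\qquad \delta_{\min}=(\sqrt2-o(1))\Delta.\tag{2}$$

Choose disjoint $E_1,E_2\subset E$, each of size $\sqrt{Ks}$. Index the generator components by the $N=Kn$ tuples $j=(x_1,y_1,x_2,y_2)\in E_1\times\mathbb F_s\times E_2\times\mathbb F_s$, and set

$$\omega_j=a(e_{x_1,y_1}+e_{x_2,y_2}).$$

Write $i\sim j$ if $i(x_1)=y_1$ and $i(x_2)=y_2$. In this bipartite graph, each component has $s$ neighbors and each mode has $Ks$. For fixed $j$, the vectors $\mu_i-\omega_j$ with $i\sim j$ have disjoint coordinate supports.

Write $v_j=\nu_j-\omega_j$, and define

$$\|v\|_*=\max\Big\{\frac{|v|}{s^{0.45}},\ \max_i\frac{|\langle v,\theta_i\rangle|}{\epsilon}\Big\},\qquad \mathcal T=\Big\{\nu:\max_j\|v_j\|_*\le\tfrac12\Big\}.$$

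Let $\mathcal U=\{\nu:\max_j\|v_j\|_*<1\}$. We will show that, on $\mathcal U$, the gradient with respect to $\nu_j$ is approximately $v_j/(N\Delta)$.

**Lemma 5.** *Let $A$ contain a fraction $\varrho$ of one side of the graph. On the other side, the fraction of vertices having at least a fraction $\varrho+1/16$ of their neighbors in $A$ is at most $512\varrho/\sqrt s$.*

*Proof.* The two-step random walk on modes picks $(x_1,x_2)\in E_1\times E_2$ uniformly and adds a uniform multiple of $(x-x_1)(x-x_2)$. Its eigenfunctions are the additive characters, indexed by linear functionals $\Lambda$ on the space of polynomials. The eigenvalue at $\Lambda$ is the fraction of pairs satisfying

$$\Lambda(x^2)-(x_1+x_2)\Lambda(x)+x_1x_2\Lambda(1)=0 .$$

For $\Lambda\ne0$, this is at most $2/\sqrt s$ by the Schwartz–Zippel lemma. Thus averaging over neighbors, in either direction, multiplies variance by at most $2/\sqrt s$. Apply Chebyshev's inequality to the average of $1_A$. □

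**The optimal coupling.** Fix $\nu\in\mathcal U$, and define

$$c(w)=\frac{|w|^q}{q\Delta^{q-1}},\qquad c_{ji}=c(\nu_j-\mu_i),\qquad u_{ji}=\nabla c(\nu_j-\mu_i).$$

Since $|\nu_j-\mu_i|^2=\Delta^2+O(a^2)$, all pairs satisfy

$$\Delta u_{ji}=\kappa_{ji}(\nu_j-\mu_i),\qquad \kappa_{ji}=1+O(s^{-0.6}),\qquad u_{ji}=-\theta_i+O(s^{-0.3}).\tag{3}$$

The mean value theorem gives $c_{jk}-c_{ji}=(1+o(1))\langle\nu_j,\theta_i-\theta_k\rangle$. Moreover, $\langle\omega_j,\mu_i\rangle$ equals $2a^2$ for $i\sim j$ and is at most $a^2$ otherwise. As $a^2/\Delta\asymp s^{0.3}$, for $i\sim j$ we obtain

$$|c_{jk}-c_{ji}|\le3\epsilon\quad(k\sim j),\qquad c_{jk}-c_{ji}\ge s^{0.25}\quad(k\not\sim j).\tag{4}$$

Take an optimal coupling $(X,Y)$, and draw mixture labels $I$ given $X$ and $J$ given $Y$. Then

$$X=\mu_I+\zeta,\qquad Y=\nu_J+\xi,$$

where $\zeta\sim\gamma$ is independent of $I$, and $\xi\sim\gamma$ is independent of $J$. Put $z=\xi-\zeta$ and $G_{ji}=\mathbb P(I=i\mid J=j)$. The rows of $G$ sum to $1$ and its columns sum to $K$.

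For every vector $w$,

$$c(\nu_j-\mu_i+w)=c_{ji}+\langle u_{ji},w\rangle+R_{ji}(w),\qquad 0\le R_{ji}(w)\le C\,\frac{|w|^2+|w|^{q+1}}{\Delta}.\tag{5}$$

The lower bound is convexity. The upper bound follows from Taylor's theorem for $|w|\le\Delta/2$, and from the growth of $c$ otherwise.

Although each noise has norm about $\sqrt m$, their difference is much smaller. Let $\beta=e^{-L^3}$.

**Lemma 6.** *(i) If events $A,A'$ have probability at least $\beta$, the laws of $\xi$ given $A$ and of $\zeta$ given $A'$ admit a coupling with $\mathbb E R_{ji}(\xi-\zeta)=\tilde O(1/\Delta)$.*

*(ii) Outside an event of probability at most $2nN\beta$, we have $|z|=\tilde O(1)$.*

*Proof.* (i) Both laws are at most $\gamma/\beta$. Take their $W_2$-optimal coupling, and suppose that its displacement exceeds $t$ with probability $\eta>0$. Conditioned on this event, the coupling is still optimal between its marginals, which are at most $\gamma/(\beta\eta)$. By (F1) and the triangle inequality, $t^2\le8\log(1/(\beta\eta))$. Hence $\eta\le\beta^{-1}e^{-t^2/8}$. Every fixed moment of the displacement is therefore $\tilde O(1)$, and (5) applies.

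(ii) Fix $j,i$. Let $z_\parallel$ be the coordinate of $z$ along $\nu_j-\mu_i$, and let $z_\perp$ be its orthogonal part. Gaussian tails give $\mathbb P(|z_\parallel|>L^2)\le\beta$. Suppose that

$$A=\{J=j,\ I=i,\ |z_\parallel|\le L^2,\ |z_\perp|>T\}$$

has probability at least $\beta$, where $T$ is a fixed power of $L$. Recouple on $A$ using (i). This preserves the marginals and the expectation of the linear term in (5). Optimality therefore gives $\mathbb E[R_{ji}(z)\mid A]=\tilde O(1/\Delta)$, with a bound independent of $T$.

On the other hand, let $d=|\nu_j-\mu_i|$. Convexity of $t^q$ shows that, on $A$,

$$R_{ji}(z)\ge(d/\Delta)^{q-1}\Big(\sqrt{(d+z_\parallel)^2+T^2}-(d+z_\parallel)\Big)\ge\frac{T^2}{3\Delta}.$$

This is a contradiction when $T$ is a large enough power of $L$. A union bound over $j,i$ completes the proof. □

Next we show that each generated sample chooses its mode by approximately maximizing a linear score.

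**Lemma 7.** *There are numbers $b_1,\dots,b_n$, called prices, such that the scores*

$$S_{ji}(w)=\langle\theta_i,w\rangle-b_i-c_{ji}$$

*satisfy $S_{JI}(\xi)\ge\max_kS_{Jk}(\xi)-1$ outside a negligible event.*

*Proof.* Take $\psi$ from (F4). Define $\psi_i(w)=\psi(\mu_i+w)+\langle\theta_i,w\rangle$ and $b_i=\int\psi_i\,d\gamma$. Almost surely on the good event of Lemma 6(ii),

$$\nabla\psi(X)=\nabla c(Y-X)=-\theta_I+O(s^{-0.3}).$$

In all cases, $|\nabla\psi(X)|\le(2+(|\xi|+|\zeta|)/\Delta)^{q-1}$ almost surely.

Take $r=L^2$ and condition on $I=i$. The last bound has $L^{2r}$ norm $O(1)$, because $\sqrt m+\sqrt r=o(\Delta)$ and conditioning costs a factor at most $n^{1/(2r)}$. By Hölder's inequality, the bad event contributes $O((2n^2N\beta)^{1/(2r)})=O(n^{-1/2})$ to the $L^r$ norm. Hence $\||\nabla\psi_i|\|_{L^r(\gamma)}=O(s^{-0.3})$. By (F2) and Markov's inequality,

$$|\psi_i-b_i|=\tilde O(s^{-0.3})\quad\text{outside a set of $\gamma$-measure at most }e^{-L^2}.$$

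Apply this at both $\zeta$ and $\xi$, for every $i$. With (3), (5) and Lemma 6(ii), it gives, outside a negligible event,

$$\psi(X)+c(Y-X)=-S_{JI}(\xi)+o(1),\qquad \psi(\mu_k+\xi)+c(Y-\mu_k-\xi)=-S_{Jk}(\xi)+o(1)$$

for all $k$. By (F4), the first expression is at most the second. □

**Lemma 8.** *Suppose that $i\sim j$ and $G_{ji}\le16/s$, and let $k\neq i$.*

*(i) If $k\not\sim j$ and $b_k\ge b_i-56\epsilon$, then $G_{jk}$ is negligible.*

*(ii) If $k\sim j$ and $b_k\ge b_i+4\epsilon$, then $G_{jk}=o(1/s)$.*

*(iii) If $k\sim j$ and $b_k\ge b_i-56\epsilon$, then $G_{jk}\le s^{-0.95}$.*

*Proof.* For each mode $k$, define the 2-Lipschitz margin $M_k=S_{jk}-\max_{k'\ne k}S_{jk'}$. Up to negligible terms, Lemma 7 gives

$$\gamma(M_k>1)\le G_{jk}\le\gamma(M_k\ge-1).$$

In case (i), the event $M_k(w)\ge-1$ requires $\langle\theta_k-\theta_i,w\rangle\ge s^{0.25}/2$ by (4). It is therefore negligible.

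For the other cases, put $D=(b_k+c_{jk})-(b_i+c_{ji})$. Let $H$ be the orthogonal reflection exchanging $\theta_i$ and $\theta_k$. Then

$$S_{ji}(Hw)=S_{jk}(w)+D,\qquad S_{jk}(Hw)=S_{ji}(w)-D.$$

By (2), every other score changes by $O(|\langle\theta_i-\theta_k,w\rangle|/\ell)$, which is at most $1$ outside a negligible set. Since $H$ preserves $\gamma$, up to a negligible term we have

$$G_{jk}\le\gamma\big(M_i\ge\min\{D,2D\}-2\big).\tag{6}$$

Define $\tau$ by $\bar\Phi(\tau)=17/s$. Then $\tau=(1+o(1))\sqrt{2L/3}$ and $\gamma(M_i>1)\le\bar\Phi(\tau)$.

In case (ii), $D\ge\epsilon\ge5$. The open unit neighborhood of $\{M_i\ge3\}$ lies in $\{M_i>1\}$. By (F3), the right side of (6) is at most $\bar\Phi(\tau+1)=o(1/s)$.

In case (iii), $D\ge-59\epsilon$. By (2), translation by $120\epsilon\,\theta_i$ maps $\{M_i\ge-118\epsilon-2\}$ into $\{M_i>1\}$. Since $120\epsilon\le0.015\tau$, (F3) bounds the right side of (6) by $\bar\Phi(0.985\tau)\le s^{-0.96}$. □

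The prices depend on the whole configuration. We control them by a level-set iteration in the style of De Giorgi.

**Lemma 9.** *For every $j$, we have $G_{jk}\le s^{-0.95}$ when $k\sim j$, and $G_{jk}$ is negligible otherwise.*

*Proof.* Every $j$ has a neighbor $i$ with $G_{ji}\le1/s$. By Lemma 8, it suffices to prove that $\max_ib_i-\min_ib_i\le56\epsilon$. Let $b^\circ$ be the $(n/8)$-th smallest price, and write $\varrho(A)=|A|/n$ for a set of modes $A$.

*High prices.* For $y\ge b^\circ$, let $A=\{i:b_i>y\}$ and $A'=\{i:b_i>y+4\epsilon\}$. Then $\varrho(A)\le7/8$. Call $j$ *crowded* if at least $15/16$ of its neighbors lie in $A$. By Lemma 5, at most $512N\varrho(A)/\sqrt s$ components are crowded.

Any other $j$ has more than $s/16$ neighbors outside $A$, and one of them has $G_{ji}\le16/s$. By Lemma 8(i) and (ii), these components together contribute $o(K)$ to each column of $G$ indexed by $A'$. Each such column thus receives at least $K/2$ from crowded components. Since rows sum to one,

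$$\varrho(A')\le1024\,\varrho(A)/\sqrt s.\tag{7}$$

*Low prices.* For $y\le b^\circ$, let $A=\{i:b_i<y\}$ and $A'=\{i:b_i<y-4\epsilon\}$. Call $j$ *absorbed* if $\sum_{k\in A}G_{jk}\ge1/2$. By the column sums, the fraction of absorbed components is at most $2\varrho(A)\le1/4$.

Each $i\in A'$ has $G_{ji}\le2/s$ for at least half of its neighbors $j$. By Lemma 8(i) and (ii), each such $j$ sends only $o(1)$ of its mass outside $A$, so it is absorbed. Lemma 5, applied to the set of absorbed components, gives (7) again.

Since $(1024/\sqrt s)^7<1/n$, seven iterations in each direction leave empty sets. All prices therefore lie within $28\epsilon$ of $b^\circ$. □

The next lemma shows that the data noise does not cancel the restoring force in the direction of any mode.

**Lemma 10.** *For all $j$ and $k$, $\ \mathbb E[\langle\theta_k,\zeta\rangle\mid J=j]=o(1)$.*

*Proof.* Fix $\theta=\pm\theta_k$ and a mode $i$. Write $B_l=\{J=l,I=i\}$. Events $B_l$ of probability below $\beta$ contribute negligibly, so we discard them and assume $\mathbb P(B_j)\ge\beta$. For each remaining $l\ne j$, (3) gives

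$$h_l:=\frac{\Delta}{a}(u_{ji}-u_{li})=\frac{\omega_j-\omega_l}{a}+O(s^{-0.15}).$$

Consequently,

$$\langle h_l,\omega_j/a\rangle\ge1-o(1),\qquad |\langle h_l,\theta\rangle|=O(s^{-0.15}).\tag{8}$$

Choose $t_l,t_l'$ so that

$$A=B_j\cap\{\langle h_l,\zeta\rangle<t_l\},\qquad A'=B_l\cap\{\langle h_l,\zeta\rangle>t_l'\}$$

both have probability $\beta$. Exchange their data marginals: couple the generated samples of $A$ to the data samples of $A'$, and conversely, using Lemma 6(i). This cannot lower the cost. By (5),

$$t_l'-t_l\le\big\langle h_l,\ \mathbb E[\zeta\mid A']-\mathbb E[\zeta\mid A]\big\rangle\le\tilde O(1/a)<s^{-1/2}.$$

Define

$$V=\{w:\langle h_l,w\rangle\ge t_l\ \ \forall l\},\qquad V'=\{w:\langle h_l,w\rangle\ge t_l+s^{-1/2}\ \ \forall l\}.$$

Given $I=i$, outside a negligible event we then have

$$\zeta\in V'\ \Longrightarrow\ J=j\ \Longrightarrow\ \zeta\in V.\tag{9}$$

Let $Z=\{w:|\langle\theta,w\rangle|\le L,\ |\langle\omega_j/a,w\rangle|\le L\}$, whose complement is negligible. Consider the isometry

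$$w\mapsto w-2\langle\theta,w\rangle\theta+s^{-0.1}\omega_j/a.$$

By (8), it maps $V\cap Z$ into $V'$. For some $\eta=\tilde O(s^{-0.1})$, it changes the Gaussian density on $Z$ by a factor at most $1+\eta$, and it reverses the sign of $\langle\theta,w\rangle$ up to an error $\eta$. Thus

$$\int_{V\cap Z}(L+\langle\theta,w\rangle)\,d\gamma\le(1+\eta)\int_{V'}(L+\eta-\langle\theta,w\rangle)_+\,d\gamma.$$

Put $\pi_i=\mathbb P(J=j\mid I=i)$ and $x_i=\mathbb E[\langle\theta,\zeta\rangle1_{J=j}\mid I=i]$. By (9), up to a negligible term,

$$L\pi_i+x_i\le(1+\eta)\big((L+\eta)\pi_i-x_i\big).$$

Hence $x_i\le o(1)\pi_i$, again up to a negligible term. Sum over $i$, divide by $\sum_i\pi_i=1/K$, and use both signs of $\theta$. □

**Lemma 11.** *Uniformly over $\nu\in\mathcal U$ and $g\in\partial\mathcal W_q(\nu)$,*

$$\max_j\|N\Delta\,g_j-v_j\|_*=o(1).\tag{10}$$

*Proof.* By the definition of $\partial$, it suffices to consider points of differentiability. All distances $|\nu_j-\mu_i|$ are $(1+o(1))\Delta$, and the noises have $L^q$ norm $O(\sqrt m)=o(\Delta)$. Therefore

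$$\mathcal W_q(\nu)=(1+o(1))\Delta.\tag{11}$$

The convex function $\nu'\mapsto\mathbb E\,c(\nu'_J+\xi-X)$ bounds $\mathcal W_q^q/(q\Delta^{q-1})$ from above, with equality at $\nu$. It follows that

$$Ng_j=\big(\Delta/\mathcal W_q(\nu)\big)^{q-1}\,\mathbb E[\nabla c(Y-X)\mid J=j].$$

When $q=1$, we read $\nabla c(0)$ as a vector in the unit ball. This concerns only a negligible event. The scalar prefactor is $1+o(1)$ by (11).

On the good event of Lemma 6(ii), Taylor's theorem gives

$$\Delta\nabla c(Y-X)=\kappa_{JI}(\nu_J-\mu_I)+z+(q-2)\langle\theta_I,z\rangle\theta_I+\tilde O(s^{-0.3}).$$

We condition on $J=j$ and treat the three main terms in turn, omitting negligible errors.

By Lemma 9, the mean of the first term is $(1+o(1))v_j-y_j$, where

$$y_j=\sum_{i\sim j}G_{ji}\kappa_{ji}(\mu_i-\omega_j).$$

The summands have disjoint supports, so $|y_j|\le2\Delta s^{-0.475}=2s^{0.425}$. Every coordinate of $y_j$ lies in $[0,2as^{-0.95}]$, so $|\langle y_j,\theta_k\rangle|\le2\Delta s^{-0.95}=2s^{-0.05}$ for all $k$. Hence $\|y_j\|_*=o(1)$.

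The mean of the second term has Euclidean norm $\tilde O(1)$ by Lemma 6(ii). Since $\mathbb E[\xi\mid J=j]=0$, its inner product with each $\theta_k$ is $o(1)$ by Lemma 10. Its $*$-norm is thus $o(1)$.

The mean of the third term is $\sum_i\tilde O(G_{ji})\theta_i$. By (2) and Lemma 9, its squared Euclidean norm is $\tilde O(s^{-0.95}+\ell^{-1})=o(1)$. Since $\|\cdot\|_*\le|\cdot|/\epsilon$, this proves (10). □

**Completion of the proof.** Part (a) follows from (2), (11), and $|\nu_j-\mu_i|=(1+o(1))\Delta$, because $1/\sqrt2>2/3$.

For (b), put $h=\alpha/(N\Delta)\in[0,1]$. If $\nu\in\mathcal T$, then (10) gives

$$\|v_j-\alpha g_j\|_*\le(1-h)\|v_j\|_*+h\cdot o(1)\le\tfrac12.$$

For (c), let $D$ be a continuous loss within $n^{-3}$ of $\mathcal W_q$ on $\mathcal T$, and let $\hat\nu$ minimize $D$ over $\mathcal T$. Let $\nu^*$ minimize

$$F(\nu)=\mathcal W_q(\nu)+n^{-3/2}|\nu-\hat\nu|$$

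over $\mathcal T$. Since $N\Delta n^{-3/2}=o(1)$, the subgradients of $F$ also satisfy (10).

Let $g$ be the element of $\partial F(\nu^*)$ of least norm. As in (b), $\nu^*-\alpha g\in\mathcal T$ for small $\alpha>0$. The upper directional derivative of $F$ along $-g$ is at most

$$\max_{g'\in\partial F(\nu^*)}\langle g',-g\rangle=-|g|^2.$$

Minimality forces $g=0$, and then (10) gives $\max_j\|\nu^*_j-\omega_j\|_*=o(1)$. Also,

$$n^{-3/2}|\nu^*-\hat\nu|\le\mathcal W_q(\hat\nu)-\mathcal W_q(\nu^*)\le2n^{-3}.$$

Therefore $\max_j\|\hat\nu_j-\omega_j\|_*=o(1)$. Moving each center of $\hat\nu$ by at most $\epsilon/10$ keeps the configuration in $\mathcal T$. So $\hat\nu$ is an $\epsilon/10$-local minimum of $D$. □

### A.2 Proof of Corollary 2

A standard Gaussian leaves the ball of radius $2\sqrt m$ with probability $e^{-\Omega(m)}$. Resampling on that event shows that $W_q(p,\gamma)=e^{-\Omega(m)}$. By the triangle inequality, truncating the components and moving the means changes the loss by at most $n^{-4}+2W_q(p,\gamma)\le n^{-3}$, uniformly in $\nu$. Theorem 1(c) applies. The inequalities in (a) persist because they were proved with slack of order $\Delta$. □

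### A.3 Proof of Theorem 3

Let $d_{ji}=|\nu_j-\mu_i|$. Call $(j,i)$ *long* if $d_{ji}>\rho$, and *short* otherwise. If some permutation uses only short pairs, moving the centers to their matched modes gives zero loss. Assume that no such permutation exists.

Label an optimal coupling as in A.1, now with noises of law $p$. The matrix $G$ is doubly stochastic. Following Li, Zhang and Farnia (2024), use the Birkhoff–von Neumann theorem to choose a random permutation $\pi$ with $\mathbb P(\pi(j)=i)=G_{ji}$. Every permutation has a long pair, so

$$M:=\sum_{(j,i)\text{ long}}G_{ji}\ge1.$$

Form $\nu^\pi$ by moving each $\nu_j$ toward $\mu_{\pi(j)}$ through the distance $\min\{\rho,d_{j\pi(j)}\}$. Coupling matched components by translation gives

$$n\,\mathbb E\,\mathcal W_1(\nu^\pi)\le\sum_{j,i}G_{ji}d_{ji}-\rho M.\tag{12}$$

For a lower bound on $\mathcal W_1(\nu)$, let $U(x)=x\sqrt{2\log(1/x)}$. This function is concave on $[0,1]$ with $U(0)=0$, and hence subadditive. For a unit vector $w$ and an event $A$ of probability $x$, Jensen's inequality and the sub-Gaussian bound give $|\mathbb E[\langle w,\xi\rangle1_A]|\le\sigma U(x)$. Since $\xi$ is centered, the bound $\sigma U(1-x)$ holds as well.

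On $\{J=j,I=i\}$ we have $|Y-X|\ge d_{ji}+\langle w_{ji},\xi-\zeta\rangle$ for a unit vector $w_{ji}$. Apply the preceding bounds to $\xi$ given $J=j$, and to $\zeta$ given $I=i$. This yields

$$n\mathcal W_1(\nu)\ge\sum_{j,i}G_{ji}d_{ji}-2\sigma\sum_{j,i}\min\{U(G_{ji}),U(1-G_{ji})\}.$$

Because $\delta_{\min}>2\rho$, each row has at most one short pair. For that pair, subadditivity bounds $U(1-G_{ji})$ by the sum of $U$ over the long entries of the row. By concavity,

$$\sum_{(j,i)\text{ long}}U(G_{ji})\le n^2U(M/n^2)\le2M\sqrt{\log n}.$$

Hence

$$n\mathcal W_1(\nu)\ge\sum_{j,i}G_{ji}d_{ji}-8\sigma M\sqrt{\log n}.$$

Comparing with (12), some $\nu^\pi$ lowers the loss by at least $\sigma M\sqrt{\log n}/n\ge\sigma\sqrt{\log n}/n$. □

### A.4 Proof of Proposition 4

Subtracting a multiple of $t-1$ from $f$ leaves $d_f$ unchanged. We may thus assume that $f$ is nonincreasing and $f(t)/t\to0$.

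The loss is lower semicontinuous in $\nu$, because $W_1$-balls are weakly compact and both terms defining $d_{f,\lambda}$ are nonnegative and weakly lower semicontinuous. It therefore has a minimizer $\hat\nu$ on $\{\max_j|\nu_j-\mu_1|\le\delta/2\}$. At $\nu=(\mu_1,\mu_1)$ we have $P/Q_\nu\ge1/2$, so the minimum is at most $f(1/2)$.

Suppose that, along a sequence $\delta\to\infty$, some center of $\hat\nu$ is at distance at least $\delta/4$ from $\mu_1$. Partition $\mathbb R^m$ into the two balls of radius $\delta/8$ about the modes and the remainder. A near-optimal $P'$ in the definition of $d_{f,\lambda}$ has bounded $W_1(P,P')$, so its three masses tend to $(\frac12,\frac12,0)$. Along a subsequence, the masses of $Q_{\hat\nu}$ tend to $(w,0,1-w)$ with $w\le\frac12$.

By data processing and lower semicontinuity, the lower limit of the loss is at least

$$w f\Big(\frac1{2w}\Big)+(1-w)f(0)\ \ge\ \frac12f(1)+\frac12f(0)\ >\ f(1/2).$$

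Here the first term is zero if $w=0$, and $f(0)=\lim_{t\downarrow0}f(t)$ may be infinite. The first inequality is convexity, and the second is strict convexity on $(0,1)$. This contradicts the upper bound.

Thus both centers of $\hat\nu$ lie within $\delta/4$ of $\mu_1$ for large $\delta$. Every move of size at most $\delta/4$ stays in the set over which $\hat\nu$ is a minimizer. □
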